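# A Dichotomy for Finding Concise Local Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimum Anchor asks for at most $k$ features that explain the classification of a given example and that apply to at least $c$ further examples. The problem is W[2]-hard parameterized by $k$, and a few structural restrictions on the data are known to make it fixed-parameter tractable. We determine all such restrictions that are closed under taking subgraphs of the incidence graph. On every subgraph-closed class the problem is either fixed-parameter tractable or W[1]-hard, and explicit obstructions separate the two cases. The tractable side includes classes that are neither nowhere dense nor monadically dependent. The same proof classifies Colourful Subgraph under arbitrary monotone restrictions placed jointly on the pattern and the host. Bounded treewidth of the pattern and nowhere denseness of the host are two special cases of this one criterion.

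## 1 Introduction

An *anchor* [Ribeiro *et al.*, 2018] explains a single decision of a black-box classifier by a few features whose values suffice for that decision. A good anchor is short, so that a person can read it. It also has large *coverage*, so that it accounts for many other decisions as well.

Ordyniak *et al.* [2023] formalized the search for a good anchor as the problem Minimum Anchor (MA). They proved that MA is W[2]-hard parameterized by the anchor size $k$. They also gave fixed-parameter algorithms for data of bounded maximum difference, rank-width, or twin-width. Their work leaves open which properties of the data are actually responsible for tractability.

In this paper, we answer that question for every *monotone* class of instances. A class is monotone if it is closed under deleting examples, deleting features, and overwriting an entry by the corresponding entry of the example being explained. Equivalently, its incidence graphs are closed under subgraphs. We identify a family of graphs, called *frames*, and prove two results.

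1. MA is fixed-parameter tractable on a monotone class unless the class contains all Hitting Set instances or arbitrarily large frames. In those cases it is W[1]-hard (Theorem 1).
2. Frames are the only obstruction for Colourful Subgraph, that is, for binary constraint satisfaction parameterized by the number of variables (Theorem 2).

We call a problem *fixed-parameter tractable* (fpt) if one algorithm solves it in time $f(k)\|I\|^{O(1)}$. Since we allow arbitrary classes, we do not require $f$ to be computable, and our hardness reductions may use a finite piece of advice for each $k$. Such reductions still exclude fpt algorithms under the Exponential Time Hypothesis (ETH). For background we refer to Cygan *et al.* [2015].

Two classical tractability criteria are related to ours. If only the pattern of a binary constraint problem is restricted, the boundary is bounded treewidth [Grohe *et al.*, 2001; Grohe, 2007]. If only the host is restricted to a monotone class, the boundary is nowhere denseness [Grohe *et al.*, 2017]. Tractability on the host side has been extended to certain counting objectives [Dreier *et al.*, 2023] and, for first-order logic, to monadically dependent classes [Dreier *et al.*, 2026]. Bressan *et al.* [2023] classify counting problems in which pattern and host are restricted separately.

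For MA, pattern and host cannot be treated separately. The negative examples play the role of the pattern, and they belong to the same graph as the rest of the data. Theorem 2 allows such joint restrictions, and it specializes to both classical boundaries.

## 2 Problem Definition

A classified data set consists of examples over a set $F$ of features, each example carrying a class label. Let $x$ be the example to be explained. Another example is *positive* if it has the same class as $x$, and *negative* otherwise.

The *incidence graph* has a vertex for every feature and for every example other than $x$. It joins an example $e$ to a feature $f$ if $e(f)\ne x(f)$. Its vertices keep their types: feature, positive, or negative. We write $N^+(f)$ for the set of positive neighbors of $f$.

A set $A\subseteq F$ is an *anchor* if every negative example has a neighbor in $A$. Its *coverage* is the number of positive examples without a neighbor in $A$.

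> **Minimum Anchor (MA)**
> *Input:* A classified data set, an example $x$, and integers $k,c$.
> *Parameter:* $k$.
> *Question:* Does $x$ have an anchor with at most $k$ features and coverage at least $c$?

A class of incidence graphs is *monotone* if it is closed under deleting vertices and edges. All classes are closed under isomorphism.

> **Colourful Subgraph**
> *Input:* A pattern graph $H$, and a host graph $G$ with integer vertex weights whose vertices are partitioned into sets $V_u$, $u\in V(H)$.
> *Parameter:* $|V(H)|$.
> *Task:* Choose one vertex from each $V_u$, of minimum total weight, so that the choices for adjacent nodes of $H$ are adjacent in $G$, or report that this is impossible.

A class of pairs $(H,G)$ is *monotone* if it is closed under two operations: deleting a vertex or edge of $G$, and deleting a node or edge of $H$ together with the corresponding part of $G$.

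## 3 Frames

Let $\Omega_t$ be the elementary wall with $10t$ rows and $10t$ columns, where rows and columns are the usual horizontal and vertical paths. A *$t$-wall* is a subdivision of $\Omega_t$.

A *$t$-template* $\Gamma$ is a $t$-wall with extra data. For every edge $ab$ of $\Omega_t$, it specifies a nonempty subpath $P_{ab}$ of internal nodes of the subdivided edge, called its *crossing*. Deleting the crossings leaves one tree $T_a$ for every $a\in V(\Omega_t)$.

The *frame* $\Gamma^N$ consists of

- copies $T_a^i$ of every tree, for $i\in[N]$, and
- copies $P_{ab}^{ij}$ of every crossing, for $i,j\in[N]$, where $P_{ab}^{ij}$ is attached to $T_a^i$ and $T_b^j$ as in $\Gamma$.

Thus a frame is a wall-shaped network of subdivided bicliques. A single subdivided biclique is a star crossing in the sense of Dreier *et al.* [2024].

An *anchor template* is a bipartite template whose two sides are called feature nodes and example nodes. Its *anchor frame* of order $N$ is obtained from $\Gamma^N$ as follows. Copies of feature nodes are features, and copies of example nodes are positive examples. For every feature node we add one negative example adjacent to exactly its copies.

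A monotone class of incidence graphs is *wild* if at least one of the following holds, and *tame* otherwise.

- It contains every complete bipartite graph between features and negative examples.
- For every $t$, it contains the anchor frames of all orders of some anchor $t$-template.

**Theorem 1.** *MA is fpt on every tame class and W[1]-hard on every wild class.*

A monotone class of pairs $(H,G)$ is *wild* if for every $t$ there is a $t$-template $\Gamma$ such that the class contains $(\Gamma,\Gamma^N)$ for all $N$. Otherwise it is *tame*.

**Theorem 2.** *Colourful Subgraph is fpt on every tame class. It is W[1]-hard on every wild class, even without weights.*

The criterion is easy to apply.

- Bounded maximum difference means that negative examples have bounded degree. Such classes are tame, and so are nowhere dense classes.
- Suppose that every feature has at most one negative neighbor. Join two negative examples if they have neighbors that share a positive example, and bound the treewidth of the resulting graph. This defines a tame class. It contains every bipartite graph between features and positive examples, so it is not monadically dependent.
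- The 2-degenerate incidence graphs form a wild class: take trees that are single feature nodes and crossings that are single example nodes. For $c=0$, Lemma 4 below solves MA on this class in fpt time. Hence the coverage requirement moves the boundary.
- In Theorem 2, if only the pattern is restricted, then tameness is bounded treewidth. If only the host is restricted, then tameness is nowhere denseness.

## 4 Hardness Results

**Lemma 3.** *Both problems are W[1]-hard on wild classes. Under ETH they are not fpt on these classes.*

*Proof.* A monotone class with all bicliques between features and negative examples contains all Hitting Set instances. MA is hard on it already for $c=0$ [Ordyniak *et al.*, 2023]. It remains to treat frames.

The standard reduction [Grohe *et al.*, 2001] turns $k$-Clique on $n$ vertices into a binary constraint problem on $\Omega_t$, where $t$ depends only on $k$. Its domains are $[m]$ with $m=n^2$. Let $R_{ab}\subseteq[m]^2$ be its relations.

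Let $\Gamma$ be the $t$-template supplied by wildness; this is the advice. Obtain $G$ from $\Gamma^m$ by keeping $P_{ab}^{ij}$ only if $(i,j)\in R_{ab}$. The colourful copies of $\Gamma$ in $G$ correspond exactly to the solutions. This settles Colourful Subgraph.

For MA we work inside the anchor frame of order $2m$, and keep $G$ and the negative examples. We also equalize degrees. Suppose that a feature node $f$ of $T_a$ is adjacent to an example node $y$ of $P_{ab}$. For every $i\le m$, keep enough copies $y^{ij}$ with $j>m$, as pendant neighbors of $f^i$, that $f^i$ has exactly $m$ neighbors among the copies of $y$. Now, for every edge $fy$ of $\Gamma$, all retained copies of $f$ have the same number $d_{fy}$ of neighbors among the copies of $y$.

Let $k'$ be the number of feature nodes. The anchors of size at most $k'$ are precisely the sets containing one copy of each feature node. Such an anchor is adjacent to at least
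$$\sum_{f\in N_\Gamma(y)}d_{fy}-(\deg_\Gamma(y)-1)$$
copies of an example node $y$. Equality holds if and only if some copy of $y$ is adjacent to the chosen copies of all neighbors of $y$. Indeed, if $y$ lies in a tree, then every $d_{fy}$ is $1$. If $y$ lies in a crossing, then it has two neighbors, and their copies share at most one copy of $y$.

Let $c$ be the number of positive examples minus the sum of these bounds. An anchor of size at most $k'$ and coverage at least $c$ exists if and only if $G$ contains a colourful copy of $\Gamma$.

Both reductions take time $g(k)n^{O(1)}$. An fpt algorithm would therefore solve $k$-Clique in time $O(n^d)$ for every fixed $k$, with $d$ independent of $k$. This contradicts ETH, because 3-colouring a graph with $\nu$ vertices reduces to $k$-Clique on $k3^{\lceil\nu/k\rceil}$ vertices. □

## 5 An Algorithm for Tame Classes

The algorithm computes tables of partial solutions and then runs a dynamic program on them. The dynamic program may get stuck. In Section 7 we show that, on a tame class, this happens only for instances that are small in terms of the parameter.

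### 5.1 Local Problems

We first bring both problems into a common form. A *local problem* has a connected graph $H$ with $h$ nodes, a domain of at most $n$ values for each node, and a relation for each edge. An assignment is *legal* if it satisfies all relations. If legal assignments exist, one of them is the *target* $\xi^*$.

For each connected set $C\subseteq V(H)$ and each assignment to its neighborhood $N(C)$, there is also a polynomial-time computable linear order on the assignments to $C$. These orders satisfy:

**(L)** If the assignment to $N(C)$ is $\xi^*|_{N(C)}$, then $\xi^*|_C$ is the least assignment to $C$.

For Colourful Subgraph, we treat the components of $H$ separately. The target is the lexicographically least solution of minimum weight. The order lists first the assignments that satisfy all edges incident with $C$, sorted by weight and then lexicographically. Property (L) follows by exchanging the assignment to $C$.

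For MA, we first remove the negative examples. The following branching is a variant of the known technique for domination in biclique-free graphs [Philip *et al.*, 2012]. A *box* is a tuple $(D_1,\dots,D_\ell)$ of feature sets with $\ell\le k$, such that $D_i\subseteq N(e_i)$ for distinct negative examples $e_1,\dots,e_\ell$. A *transversal* chooses one feature from each $D_i$.

**Lemma 4.** *Suppose that no $s$ features and $s$ negative examples form a biclique. In time $(k+1)^{2sk}\|I\|^{O(1)}$ we can list boxes such that all their transversals are anchors, and every anchor of size at most $k$ contains one of these transversals.*

*Proof.* Maintain nonempty sets $E_1,\dots,E_\ell$ of negative examples, starting with $\ell=0$. Let $D_i$ be the common neighborhood of $E_i$, and discard the branch if some $D_i$ is empty.

If every negative example is adjacent to all of some $D_i$, output the box. Otherwise take a negative example $e$ for which this fails. Branch by adding $e$ to one of the sets $E_i$ or, if $\ell<k$, by creating $E_{\ell+1}=\{e\}$. The examples that create the sets are distinct and serve as $e_1,\dots,e_\ell$.

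Each addition shrinks $D_i$, and $|D_i|<s$ once $|E_i|\ge s$. Hence the depth is at most $2sk$. For an anchor $A$ with $|A|\le k$, some branch maintains distinct features $a_i\in A\cap D_i$, because $e$ always has a neighbor in $A$. □

It remains to find, in each box with $\ell\geq1$, a transversal $(f_1,\dots,f_\ell)$ that minimizes $|\bigcup_iN^+(f_i)|$.

**Lemma 5.** *This task is a local problem with $n=|F|^2$, where $H$ is the complete graph $K_\ell$ with every edge subdivided once.*

*Proof.* Node $i$ has domain $D_i$. The subdivision node $ij$ has as its domain the sets $N^+(f)\cap N^+(f')$ with $f\in D_i$ and $f'\in D_j$. A feature $f$ is related to a set $Y$ if $Y\subseteq N^+(f)$. The target consists of the lexicographically least optimal transversal $(f_i^*)$ and its pairwise intersections.

Let $C$ be connected, let $J=C\cap[\ell]$, and fix an assignment to $N(C)$. Let $B$ be the union of the following sets:

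- $N^+(f_j)$, for the features $f_j$ assigned to nodes $j\in N(C)$;
- the sets assigned to nodes $ij\in N(C)$ with $\{i,j\}\not\subseteq J$.

List first the assignments to $C$ that give every node $ij\in C$ the correct intersection. Sort them by $|\bigcup_{i\in J}N^+(f_i)\setminus B|$ and then lexicographically by their features.

Suppose that $N(C)$ has its target values, and put $O=\bigcup_{j\notin J}N^+(f_j^*)$. Then $B\subseteq O$, and $N^+(f_i^*)\cap O\subseteq B$ for all $i\in J$. If we replace the target features on $J$ by $(f_i)_{i\in J}$, the objective becomes at most
$$|O|+\Big|\bigcup_{i\in J}N^+(f_i)\setminus B\Big|,$$
with equality for the target itself. This proves (L). □

### 5.2 Systems of Tables

We split the legal assignments into few parts with nearly uniform tables. The idea is due to Alon *et al.* [2007] and, in algorithmic form, to Marx [2013]. We need both upper and lower bounds on the numbers of extensions, so we include a construction.

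Fix an integer *budget* $b\ge1$ and put $K=2^{\lceil\sqrt{\log_2 n}\rceil}$. A *system* consists of a subset-closed family $\mathcal U$ of node sets and, for each $U\in\mathcal U$, a table $R_U$ of assignments to $U$. The family contains all nodes and edges of $H$, and the table of an edge is contained in its relation. The system *represents* $\xi$ if $\xi|_U\in R_U$ for all $U\in\mathcal U$.

A system is *final* if its tables are nonempty and the following hold.

**(F1)** For $U\subset U'$ in $\mathcal U$, every tuple of $R_{U'}$ restricts to a tuple of $R_U$. The number of extensions in $R_{U'}$ of every tuple of $R_U$ is within a factor $K$ of $|R_{U'}|/|R_U|$.

**(F2)** If $U\in\mathcal U$ and $|R_U|\le n^b$, then $U\cup\{v\}\in\mathcal U$ for every node $v$.

**Lemma 6.** *In time $g(h)n^{O(b)}$ we can compute final systems that together represent all legal assignments.*

*Proof.* Start with the domains and relations as tables. For each pair $U\subset U'$ in $\mathcal U$ keep a counter $d(U,U')$, initially $\lceil h\sqrt{\log_2n}\rceil$. We maintain that every assignment to $U$ has at most $K^{d(U,U')}$ extensions in $R_{U'}$.

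To *clean* a system, apply the following rules exhaustively.

1. Delete a tuple of $R_{U'}$ whose restriction is missing from $R_U$.
2. If a tuple of $R_U$ has at most $K^{d(U,U')-1}$ extensions in $R_{U'}$, delete it and move those extensions to a side table for the pair $(U,U')$.

For every nonempty side table, create a child. It is the system as it was before cleaning, with $R_{U'}$ replaced by the side table and $d(U,U')$ decreased by one. Each tuple of $R_U$ is deleted only once, so the invariant holds in the child. A counter equal to zero has an empty side table.

The cleaned system is discarded if its tables are empty. Otherwise it satisfies (F1), and we output it if it also satisfies (F2). If $U$ and $v$ violate (F2), we create one more child from the cleaned system. We add the missing subsets of $U\cup\{v\}$, whose tables are the projections of the product of $R_U$ with the domain of $v$.

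Consider a represented assignment $\xi$. If cleaning removes none of its restrictions, then the cleaned system represents it. Otherwise the first removal uses rule 2 and moves $\xi|_{U'}$ to a side table. The corresponding child then represents $\xi$.

Tables have size at most $n^{b+1}$. The search tree has branching at most $4^h+1$ and depth at most $4^h\lceil h\sqrt{\log_2 n}\rceil+2^h$. Its size is thus at most $2^{g'(h)\sqrt{\log_2n}}\le2^{g'(h)^2}n$ for some function $g'$. □

### 5.3 The Dynamic Program

Fix a final system. We define inductively when a connected set $C\subseteq V(H)$ is *solved*. This is the case if there is $Z\in\mathcal U$ with $N(C)\subseteq Z$ such that every component of $H[C\setminus Z]$ is contained in a solved set $C'$ with $N(C')\subseteq Z$.

Unlike in a tree decomposition, $C'$ need not be contained in $C$. This freedom is used in Section 7.2. The system is *stuck* if $V(H)$ is not solved.

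**Lemma 7.** *If none of the systems of Lemma 6 is stuck, then we can find the target, or determine that none exists, in time $g(h)\|I\|^{O(b)}$.*

*Proof.* In each system, process the solved sets $C$ in the order of their definition. For every tuple of $R_{N(C)}$, consider all its extensions in $R_Z$. Each extension yields a candidate assignment to $C$: take its own values on $C\cap Z$, and read the remaining values from the stored results for the sets $C'$. Store the least candidate.

Suppose that the system represents $\xi^*$. By induction, the extension $\xi^*|_Z$ yields $\xi^*|_C$. By (L), this candidate is stored for $\xi^*|_{N(C)}$. We therefore output the least legal result for $V(H)$ over all systems, if there is one. □

## 6 Merging Two Walls

This section proves a graph-theoretic lemma needed for the analysis. It is related to the bidimensionality of a vertex set [Thilikos and Wiederrecht, 2023] and to the rainbow grids of Protopapas *et al.* [2025]. We need the distinguished vertices to lie on the paths of a wall, and not merely in branch sets.

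### 6.1 Walls and Tangles

A *tangle* of order $\theta$ declares one side of every separation of order less than $\theta$ to be *small*, so that no three small sides cover the graph.

A *segment* of a wall is a path between two vertices of degree three whose internal vertices have degree two. An $r$-wall has between $240r^2$ and $300r^2$ segments. For a separation of order $d<r$, the rows and columns that avoid the separator all lie on one side. The other side contains at most $2d^2$ vertices of degree three, and so meets at most $7d^2$ segments. Declaring that side small gives a tangle of order $r$.

Two walls or tangles *agree up to order $r$* if they have the same small sides for separations of order less than $r$. Walls that agree in a graph also agree in every supergraph.

A wall is a *$Y$-wall* if each of its segments meets the vertex set $Y$. A *marking* of a wall is obtained by choosing one vertex from each segment. Every wall contained in a $Y$-wall is a $Y$-wall. We use three elementary facts.

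**(W1)** If $Y$ is a marking of an $r$-wall $W$, then every $r'$-wall that is a $Y$-wall agrees with $W$ up to order $\min(r,r')$. Indeed, a small side of order $d$ contains at most $7d^2$ vertices of $Y$, and these lie on at most $21d^2$ segments of the other wall. In particular, this applies to walls contained in $W$.

**(W2)** For all $r,r'$, every sufficiently large wall contains an $r$-wall that is a $Y$-wall or an $r'$-wall that avoids $Y$. To see this, reserve a separate block of the large wall for each edge of $\Omega_r$. If every block meets $Y$, route each edge through such a vertex.

**(W3)** Every sufficiently large wall contains a subdivision of $\Omega_r$ in which each subdivided edge contains any prescribed number of segments of the large wall.

We also use the following published results.

**(G1)** [Robertson and Seymour, 1991] Every tangle of sufficiently large order agrees up to order $r$ with some $r$-wall.

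**(G2)** [Robertson and Seymour, 1991] A tangle of order $\theta$ defines a matroid on the vertices. The rank of $Z$ is the least order of a separation with $Z$ in its small side, or $\theta$ if there is none. Below, *independent* refers to this matroid.

**(G3)** [Robertson and Seymour, 1995] Suppose that $G$ has a $K_p$-model with $p\ge3|Z|/2$, and no separation $(A,B)$ of order less than $|Z|$ has $Z\subseteq A$ and a branch set inside $B\setminus A$. Then for every partition of $Z$ there are disjoint connected subgraphs, one containing each part.

**(G4)** [Robertson and Seymour, 1995; Kawarabayashi *et al.*, 2018] For every $p$ there is $a$ such that, for every $r$ and every sufficiently large wall $W$ in $G$, one of the following holds. Either $G$ has a $K_p$-model each of whose branch sets meets $p$ rows of $W$, or $W$ has an $r$-subwall that is flat in $G-A$ for some set $A$ of at most $a$ vertices. The part of the graph inside a flat wall is a union of edge-disjoint *cells*, arranged in a disc without crossings, each sharing at most three vertices with the rest.

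**(G5)** [Robertson and Seymour, 2012] For every $\ell$ there is $r$ with the following property. Let $G=G_0\cup G_1$ with $G_0$ plane, and consider $\ell$ disjoint paths in $G$. Suppose that a vertex $v$ is enclosed by $r$ disjoint concentric cycles of $G_0$ whose closed discs contain no vertex of $G_1$ and no end of a path. Then $G-v$ has disjoint paths joining the same pairs of ends.

**(G6)** [Marx *et al.*, 2017, statement 2.1] Let $|Z|=q\le g$, and consider a model of a square grid with more than $q(g+2q)$ rows. Suppose that no separation $(A,B)$ of order less than $q$ has $Z\subseteq A$ and an entire row in $B$. Then the model has a $g\times g$ subgrid in which $q$ branch sets of the first column can be enlarged, disjointly from each other and from the rest of the subgrid, so that each contains a vertex of $Z$.

For the natural grid model of a large wall, the hypothesis of (G6) holds whenever $Z$ is independent.

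### 6.2 The Merging Lemma

**Lemma 8.** *For every $m$ there is $\mu(m)\geq m$ with the following property. Let $W_1$ and $W_2$ be $\mu(m)$-walls in $G$ that agree up to order $\mu(m)$. If $W_1$ is a $Y$-wall and $W_2$ is a $Q$-wall, then $G$ contains an $m$-wall that is both a $Y$-wall and a $Q$-wall.*

*Proof.* Choose constants $m\ll g\ll r\ll p\ll\mu(m)$ with $g$ even. Replace $W_1$ by an $r$-wall inside it, and consider all tangles up to order $r$. Apply (G4) to $W_2$.

*Case 1: we obtain a $K_p$-model.* Let $\ell=|E(\Omega_m)|$. Choose $\ell$ edges incident with $Y$, on distinct rows of $W_1$ and near its middle column. Their $2\ell$ ends are independent, because the half-rows starting at these ends are disjoint and each meets at least $r$ columns. Likewise choose $3\ell$ edges of $W_2$ incident with $Q$, with $6\ell$ independent ends.

By matroid augmentation, we can add $4\ell$ of the latter ends to the former. At least $\ell$ edges of $W_2$ then have both ends added. We thus obtain $\ell$ edges of each kind whose $4\ell$ distinct ends form an independent set $Z$.

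If a separation $(A,B)$ of order less than $4\ell$ has $Z\subseteq A$, then $B$ is its small side. Every branch set meets a row of $W_2$ that avoids the separator, so no branch set lies in $B\setminus A$. Hence (G3) applies.

Assign to each edge $ab$ of $\Omega_m$ one chosen edge $yy'$ of the first kind and one edge $qq'$ of the second. Make $\{y',q\}$ a part of the partition, put $y$ into a part for $a$, and put $q'$ into a part for $b$. Since $\Omega_m$ is subcubic, the resulting connected subgraphs and the chosen edges contain the required wall.

*Case 2: we obtain a flat subwall in $G-A$.* We first make the two walls disjoint by the usual irrelevant-vertex argument.

Let $D$ consist of the vertices of $W_1$ that correspond to vertices of $\Omega_r$, a marking of $W_1$ inside $Y$, and $A\cap V(W_1)$. Then $W_1-D$ is a family of disjoint paths in $G-A-D$. Their number and $|D|$ are bounded in terms of $r$ and $p$. Choose a large block of the flat wall such that no cell meeting its disc contains a vertex of $D$ or an end of these paths.

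Replace each of these cells by edges between its shared vertices. Two shared vertices are joined if the cell connects them without using the third. The new edges form a plane graph $G_0$. The replacement does not affect which pairs of ends can be joined disjointly, since two disjoint paths cannot both use an edge of one triangle.

Concentric cycles of the block give concentric cycles of $G_0$. Apply (G5) successively to all vertices in the central part of the block, and lift the resulting paths back to $G$. Together with the edges of $W_1$ at $D$, they form a $Y$-wall $W_1'$ that is disjoint from an $r$-subwall $W_2'$ of $W_2$. By (W1), the two walls still agree.

Next we join them. Take $g$ vertices on distinct rows of $W_2'$; they are independent. Apply (G6) to these vertices and $W_1'$. Let $\Lambda_1$ be the resulting subgrid without its first column. For $i\in[g]$, let $z_i$ be a vertex of the $i$-th enlarged branch set that is adjacent to the first branch set in row $i$ of $\Lambda_1$.

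In $G-\Lambda_1$, form $g$ connected sets, each consisting of an enlarged branch set and the corresponding row of $W_2'$. Every vertex lies in at most two of them. A separator of order less than $g/2$ therefore misses one of them, so $\{z_1,\dots,z_g\}$ has rank at least $g/2$ for the tangle of $W_2'$ in $G-\Lambda_1$. Apply (G6) there to an independent subset of size $g/2$.

We obtain a subgrid $\Lambda_2$ of $W_2'$ and $g/2$ disjoint links between the first columns of $\Lambda_1$ and $\Lambda_2$. By the Erdős–Szekeres theorem, at least $\sqrt{g/2}$ of the links do not cross, possibly after reflecting $\Lambda_2$. They yield a large grid model whose left half lies in $W_1'$ and whose right half lies in $W_2'$.

Finally, take a simple curve that crosses every edge of a plane drawing of $\Omega_m$. Straighten it to a vertical line, and approximate the drawing in a fine square grid. We can ensure that every edge follows one row for five grid edges on each side of the line. Since $g$ is large, this drawing fits into our model with the line between its halves. Every subdivided edge then contains a segment of $W_1'$ and a segment of $W_2'$. □

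## 7 Stuck Systems Contain Frames

### 7.1 Overview

Let $\Gamma$ be a template. A map defined on $\Gamma^N$ is *spread* if two copies of the same node have different images whenever their indices differ in every coordinate. If $\Gamma$ is a subgraph of $H$, a *weak frame* in a local problem is a spread map on $\Gamma^N$ that respects the domains and relations.

**Lemma 9.** *For every $t'$ there is a budget $b$ with the following property. Suppose that a sequence of local problems with the same graph $H$ and with $n\to\infty$ has stuck final systems. Then $H$ contains a $t'$-template $\Gamma$ such that, for every $N$, one of these problems has a weak frame on $\Gamma^N$.*

To prove this, we measure a node set by the logarithmic size of its table. Fixing the values on a set $S'$ that meets every segment of a wall allows us to sample the trees of a frame independently. The difficulty is to make the nodes of $S'$ vary again afterwards, since the sampled trees may determine them.

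We therefore look for a wall on which every fixed node carries more information than the trees reveal. A stuck system provides a long chain of fixed sets, each with a candidate wall. A bounded set of nodes can reveal only a bounded amount of information along the whole chain, so one candidate works.

### 7.2 Costs and Positions

Pass to a subsequence on which $\mathcal U$ is constant and all limits
$$\kappa(U)=\lim\log_n|R_U|\qquad(U\in\mathcal U)$$
exist. The solved sets depend only on $H$ and $\mathcal U$.

Write $\kappa(U\mid S)=\kappa(U\cup S)-\kappa(S)$. By (F1), every tuple on $S$ has $n^{\kappa(U\mid S)+o(1)}$ extensions to $U\cup S$. Consequently $0\le\kappa(v\mid S)\le1$, and $\kappa(U\mid S)$ does not increase when $S$ grows. In particular, it is subadditive in $U$.

By (F2), we may add a node to any member of $\mathcal U$ of cost less than $b$. We will choose $b$ larger than the cost of every set used below, so that all these sets belong to $\mathcal U$.

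The *closure* of $S$ is $\mathrm{cl}(S)=\{v:\kappa(v\mid S)=0\}$. It has the same cost as $S$. It is *closed*, meaning that every node outside it has positive conditional cost.

A component $C$ of $H-Z$ is *open for $Z$* if it is not contained in a solved set $C'$ with $N(C')\subseteq Z$. Since the systems are stuck, $V(H)$ is open for $\emptyset$. For $Z\subseteq Z'\in\mathcal U$, the definition of solved sets gives:

**(O1)** If $C'$ is open for $Z'$, then the component of $H-Z$ containing $C'$ is open for $Z$.

**(O2)** If $C$ is open for $Z$, then it contains a set that is open for $Z'$.

Let $\theta$ be a large constant, to be fixed later. A *position* is a triple $P=(S_P,X,C)$ such that $S_P$ is closed, $X$ is a set of at most $3\theta$ nodes outside $S_P$, and $C$ is open for $S_P\cup X$. We require $C$ to be inclusion-minimal over all choices of $X$ and $C$ for this $S_P$.

A position $P'=(S_{P'},X',C')$ is a *successor* of $P$ if $S_P\subseteq S_{P'}$ and $C'\subseteq C$. By (O2), there is a position for $\mathrm{cl}(\emptyset)$, and $P$ has a successor for every closed superset of $S_P$ within the budget.

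**Lemma 10.** *A position $P$ defines a tangle of order $\theta$ in $H-S_P$. If $P'$ is a successor of $P$, then every small side for $P$ restricts to a small side for $P'$.*

*Proof.* If a subset of $C$ is open for $S_P\cup X^*$, then $|X^*|\ge3\theta$. Otherwise we could add one of its nodes to $X^*$ and contradict minimality by (O2). In particular, $|X|=3\theta$.

Let $(A,B)$ be a separation of $H-S_P$ of order less than $\theta$. Take any $C^*\subseteq C$ that is open for $S_P\cup X\cup(A\cap B)$, and assume $C^*\subseteq B\setminus A$. By (O1), it is also open for $S_P\cup(X\setminus A)\cup(A\cap B)$. Hence $|X\cap A|\le|A\cap B|<\theta$.

So exactly one side contains fewer than $\theta$ nodes of $X$, and declaring it small gives a tangle. The argument also shows that every such $C^*$ avoids the small side.

For the second claim, take $C^*\subseteq C'$ that is open for $S_{P'}\cup X\cup X'\cup(A\cap B)$. By (O1) and the preceding observation, $C^*$ avoids both the small side for $P$ and the small side for $P'$. These must therefore be the same side. □

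An *$r$-wall of $P$* is an $r$-wall in $H-S_P$ that agrees with this tangle up to order $r$. Every wall of a successor of $P$ is a wall of $P$.

### 7.3 Finding a Seed

By (W3), choose $m$ such that every $m$-wall contains a subdivision of $\Omega_{t'}$ with at least seven segments on each subdivided edge. Put $M=\mu(m)$ and $w=300M^2$. A marking of an $M$-wall has at most $w$ nodes.

A *seed* consists of closed sets $S\subseteq S'$, a set $Q$ of at most $w$ nodes outside $S'$, and an $m$-wall $W$ that is both an $S'$-wall and a $Q$-wall, such that
$$\kappa(v\mid S)>2\big(\kappa(Q\mid S)-\kappa(Q\mid S')\big)\qquad\text{for all }v\in V(W)\cap S'.\tag{1}$$

A node set $L$ is *$r$-thin at $P$* if no $r$-wall of $P$ is an $L$-wall. Thinness passes to subsets, to larger $r$, and to successors. The next lemma says that deleting a thin set does not split the tangle.

**Lemma 11.** *For every $r$ there is $\Phi(r)\ge M$ such that, if $L$ is $r$-thin at $P$, then any two $\Phi(r)$-walls of $P$ that avoid $L$ agree up to order $M$ in $H-S_P-L$.*

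*Proof.* By (W2), choose $m'\ge\max(r,M)$ such that every $m'$-wall contains an $r$-wall that is an $L$-wall or an $M$-wall avoiding $L$. Put $\Phi(r)=\mu(m')$.

Let $Y$ and $Q$ be markings of the two walls. Lemma 8 gives an $m'$-wall in $H-S_P$ that is a $Y$-wall and a $Q$-wall. By (W1) it is a wall of $P$, so it contains an $M$-wall avoiding $L$. By (W1) again, this $M$-wall agrees with both given walls in $H-S_P-L$. □

By (W2), choose $\Psi(r)\geq\max(r,\Phi(r))$ such that every $\Psi(r)$-wall contains an $r$-wall that is an $L$-wall or a $\Phi(r)$-wall avoiding $L$. We may take $\Phi$ and $\Psi$ increasing. Put
$$r_0=\Psi(\Psi(M)),\qquad D=2w+2w^2.$$
By (G1), choose $\theta$ such that every position has a $\Psi(\Psi(r_0))$-wall. All positions below satisfy $\kappa(S_P)\le2wD+D$, so the budget
$$b=2wD+D+w+7\theta+3$$
suffices. It depends only on $t'$.

Fix for the moment a *base* position $P_0$, and put $S=S_{P_0}$. For $\rho>0$ define
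$$L_\rho=\{v\notin S:\kappa(v\mid S)<\rho\},\qquad H_\rho=H-S-L_\rho.$$

Suppose that $L_\rho$ is $r$-thin at a successor $P$ of $P_0$, where $r\le\Psi(r_0)$. Then $P$ has $\Phi(r)$-walls avoiding $L_\rho$. By Lemma 11, they all induce the same tangle $\mathcal T_\rho$ of order $M$ in $H_\rho$. This tangle does not change if we pass to a successor of $P$ or to another valid $r$, because one sufficiently large wall of the successor can be used for both definitions.

Let $\tau(\rho)$ be the least number $\tau$ such that some $M$-wall in $H_\rho$ agrees with $\mathcal T_\rho$ and has a marking whose nodes $y$ all satisfy $\kappa(y\mid S)\le\tau$. Then $\rho\le\tau(\rho)\le1$. For every successor $P'$ of $P$ and every $r\le\Psi(r_0)$,
$$L_\rho\text{ is }r\text{-thin at }P'\quad\Longrightarrow\quad L_{\tau(\rho)}\text{ is }\Psi(r)\text{-thin at }P'.\tag{2}$$
Indeed, a $\Psi(r)$-wall violating (2) would contain a $\Phi(r)$-wall avoiding $L_\rho$. An $M$-wall inside it would agree with $\mathcal T_\rho$ and have a marking in $L_{\tau(\rho)}$. This contradicts the minimality of $\tau(\rho)$.

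A *window* is a triple $(P_0,P,\rho)$ such that $P$ is a successor of $P_0$, the set $L_\rho$ is $\Psi(r_0)$-thin at $P$, and some $M$-wall in $H_\rho$ agrees with $\mathcal T_\rho$ and is an $S_P$-wall.

**Lemma 12.** *Let $(P_0,P,\rho)$ be a window, and let $Q$ be a marking of an $M$-wall of $P$. If $2(\kappa(Q\mid S)-\kappa(Q\mid S_P))<\rho$, then there is a seed.*

*Proof.* Let $W_1$ be the wall of the window and $W_2$ the wall marked by $Q$. A sufficiently large wall of $P$ avoiding $L_\rho$ agrees with $W_1$ in $H_\rho$, and with $W_2$ in $H-S_P$. Hence $W_1$ and $W_2$ agree up to order $M$ in the union of these two graphs.

Lemma 8 gives an $m$-wall in this union that is an $S_P$-wall and a $Q$-wall. Its nodes in $S_P$ belong to $H_\rho$. Thus (1) holds with $S'=S_P$. □

**Lemma 13.** *Suppose that there is no seed. Then every position $P_0$ with $\kappa(S)\le2wD$ has a window $(P_0,P,\rho)$ with $\kappa(S_P\mid S)\le D\rho\le D$.*

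*Proof.* Call $\sigma>0$ *attained* if $L_\sigma$ is $r_0$-thin at some successor $P$ of $P_0$ with $\kappa(S_P\mid S)\le2w\sigma$.

Sufficiently small values are attained at $P_0$ itself, since $S$ is closed and $L_\sigma$ is then empty. No value above $1$ is attained, since $L_\sigma$ then contains every wall of $P$. Choose an attained $\sigma$ that exceeds half the supremum of the attained values. Let $P$ witness this, and put $\rho=2w\sigma$.

Suppose first that $\tau(\sigma)\le\rho$. Let $Y$ be a marking that witnesses $\tau(\sigma)$, and let $P'$ be a successor of $P$ for $\mathrm{cl}(S_P\cup Y)$. Then $(P_0,P',\sigma)$ is a window, and
$$\kappa(S_{P'}\mid S)\le2w\sigma+w\rho=D\sigma.$$
This is the required window.

Now suppose that $\tau(\sigma)>\rho$. By (2), the set $L_\rho\subseteq L_{\tau(\sigma)}$ is $\Psi(r_0)$-thin at $P$, so $\tau=\tau(\rho)$ is defined. Let $Y$ be a marking that witnesses it, and let $P'$ be a successor of $P$ for $\mathrm{cl}(S_P\cup Y)$. Then $(P_0,P',\rho)$ is a window.

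If $L_\sigma$ were not $M$-thin at $P'$, some $M$-wall of $P'$ would have a marking $Q\subseteq L_\sigma$. We would have $2\kappa(Q\mid S)<2w\sigma=\rho$, and Lemma 12 would give a seed. So $L_\sigma$ is $M$-thin at $P'$.

Apply (2) twice. First, $L_\rho$ is $\Psi(M)$-thin at $P'$. Second, $L_\tau$ is $r_0$-thin at $P'$. Moreover,
$$\kappa(S_{P'}\mid S)\le2w\sigma+w\tau\le2w\tau.$$
Thus $\tau\ge2w\sigma$ is attained, contrary to the choice of $\sigma$. □

**Lemma 14.** *There is a seed.*

*Proof.* Suppose not. Start from a position $P_0$ for $\mathrm{cl}(\emptyset)$, and use Lemma 13 to construct windows $(P_i,P_{i+1},\rho_i)$. Write $S_i=S_{P_i}$. Each step strictly enlarges $S_i$, and $H$ is finite. Hence we reach a first index $\ell$ with $\kappa(S_\ell)>2wD$. By Lemma 13,
$$\sum_{i<\ell}\rho_i\ge\kappa(S_\ell)/D>2w.$$

Let $Q$ be a marking of an $M$-wall of $P_\ell$. This is also a wall of every earlier position. We have
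$$\sum_{i<\ell}\big(\kappa(Q\mid S_i)-\kappa(Q\mid S_{i+1})\big)\le\kappa(Q)\le w.$$
So some window satisfies the hypothesis of Lemma 12, a contradiction. □

### 7.4 From a Seed to Weak Frames

We now sample conditionally independent values, in the spirit of dependent random choice [Fox and Sudakov, 2011].

*Proof of Lemma 9.* Let $(S,S',Q,W)$ be a seed. By the choice of $m$, the wall $W$ contains a subdivision $\Gamma$ of $\Omega_{t'}$ in which every subdivided edge has distinct internal nodes $q\in Q$, $y\in S'$, $q'\in Q$, in this order. Let its crossing be the subpath strictly between $q$ and $q'$.

The *pieces* of $\Gamma$ are the trees $T_a$ and the paths from $q$ to $q'$. Their leaves belong to $Q$. Fix $N$, and let $n\to\infty$ along the sequence.

*Sampling.* Choose $\alpha\in R_{S'}$ uniformly. For every $a\in V(\Omega_{t'})$ and $i\in[N]$, independently choose a uniform extension $\beta_{a,i}\in R_{S'\cup Q}$ of $\alpha$.

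Such a tuple $\beta$ can be extended along any subtree of $H$ rooted in $Q$. Nodes of $S'\cup Q$ take their values from $\beta$. For any other node $v$ with parent $u$, choose a uniform extension of $\beta$ and the value of $u$ in $R_{S'\cup Q\cup\{u,v\}}$.

By (F1), all relations along the subtree hold. By (F1) and induction along the subtree, the pair consisting of $\beta$ and the value of $v$ is, given $\alpha$, uniformly distributed up to a factor $n^{o(1)}$. Hence, for every value $z$,
$$\Pr[v\text{ receives }z\mid\alpha]\le n^{-\kappa(v\mid S')+o(1)}.\tag{3}$$

Sample the copy $T_a^i$ in this way from $\beta_{a,i}$. For the copy $(i,j)$ of the path piece on $ab$, sample the part from $q$ to $y$ from $\beta_{a,i}$, and the part from $q'$ to $y$ from $\beta_{b,j}$. The two parts fit together, since both give $y$ the value $\alpha(y)$.

Copies whose indices differ in every coordinate are independent given $\alpha$. Since $S'$ is closed, (3) shows that with probability $1-o(1)$ all such copies differ at every node outside $S'$. It remains to vary the nodes in $S'$.

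*Kernels.* Let $\lambda$ exceed $2h$ times the number of copies of pieces. For one copy, let $\mathcal A$ be the set of all assignments to its piece that satisfy the relations and have the sampled values at the leaves.

A *kernel* is a partial assignment that has $\lambda$ extensions in $\mathcal A$ that pairwise differ at every unassigned node. A full member of $\mathcal A$ also counts as a kernel. We claim that there is a list of at most $(\lambda h)^h$ kernels such that every member of $\mathcal A$ extends one of them.

This is the usual sunflower argument. Start from the assignment to the leaves, and take a maximal family of extensions that pairwise differ at every unassigned node. If it has fewer than $\lambda$ members, then every extension agrees with one of them at an unassigned node. Branch on these fewer than $\lambda h$ possibilities and continue.

The list depends only on the restrictions to $Q$ of at most two of the sampled tuples, say $\beta$ and $\beta'$. Let $v\in V(\Gamma)\cap S'$. We bound the probability that some kernel in the list assigns $\alpha(v)$ to $v$.

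A triple $(\alpha,\beta,\beta')$ with this property is determined by the following choices, made in order:

- the restriction of $\alpha$ to $S$;
- the values of $\beta$ and $\beta'$ on $Q$;
- one of $O(1)$ values for $v$;
- the remaining values of $\alpha$.

The number of such triples is therefore at most
$$n^{\kappa(S)+2\kappa(Q\mid S)+\kappa(S')-\kappa(S\cup\{v\})+o(1)}.$$
Each triple has probability $n^{-\kappa(S')-2\kappa(Q\mid S')+o(1)}$. The probability in question is thus at most
$$n^{2(\kappa(Q\mid S)-\kappa(Q\mid S'))-\kappa(v\mid S)+o(1)},$$
which tends to zero by (1).

*Replacement.* For large $n$, fix an outcome that avoids all the exceptional events above. Every sampled copy then extends a kernel that assigns no node of $S'$.

Process the copies one at a time. Replace each by an extension of its kernel whose values outside the kernel differ from all values currently used by other copies. Such an extension exists, because each used value excludes at most one of the $\lambda$ extensions.

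The leaves keep their values, so the pieces still fit together. Every final value either differs from all other values at its node, or is an originally sampled value at a node outside $S'$. The resulting map on $\Gamma^N$ is therefore spread. □

### 7.5 From Weak Frames to Frames

We use the canonical Ramsey theorem for products [Rado, 1954]. It states that every function on a sufficiently large product of two sets has a large subproduct on which it is constant, injective, or an injective function of one coordinate.

**Lemma 15.** *For every $t$ there is $t'$ such that, for every $t'$-template $\Gamma$ and every $N$, the following holds for sufficiently large $N'$. If there is a spread homomorphism from $\Gamma^{N'}$ to a graph $G$, then $G$ contains $\Delta^N$ as a subgraph for some $t$-template $\Delta$. The nodes of $\Delta$ correspond to distinct nodes of $\Gamma$, and their copies are images of copies of those nodes. If different nodes of $\Gamma$ have disjoint images, then $\Delta$ is a subgraph of $\Gamma$.*

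*Proof.* We shrink the index sets of the trees repeatedly, keeping them large.

First make the map canonical at each node. A node on the subdivided edge $ab$ then has *type* $a$, $b$, or $ab$, according to whether its image is an injective function of $i$, of $j$, or of $(i,j)$. No node has a constant image, since the map is spread.

Going from $a$ to $b$, let $u$ be the last node of type $a$, and let $u'$ be the first node of type $b$ after $u$. Redefine the copy $(i,j)$ to follow the old copy $(i,i)$ up to $u$, and the old copy $(j,j)$ from $u'$ onward. This is still a homomorphism. The types now form three consecutive runs $a$, $ab$, $b$, where the middle run may be empty.

Choose $t'$ so that $\Omega_{t'}$ contains a subdivision of $\Omega_t$ with every edge subdivided. Let $a,u_1,u_2,\dots,b$ be one of its subdivided edges. Index the copies of $T_{u_1}$ by pairs $(i,j)$. Use the index pairs $(i,(i,j))$ in the first crossing, $((i,j),j)$ in the second, and $(j,j)$ in all later ones. The middle run is now nonempty. We obtain a homomorphism from a large frame of a $t$-template that is injective on the copies of each node.

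It remains to handle coincidences between different nodes. By Ramsey's theorem, we may assume that for two nodes of the same type, equally indexed copies have the same image either always or never.

In any other coincidence, one of the two copies has an index that the other lacks. By injectivity, once the remaining indices are fixed, at most one value of that index causes the coincidence. Choosing $N$ random indices for each tree therefore avoids all these coincidences with positive probability.

Identify the nodes that always coincide. The trees and crossings become pairwise disjoint connected graphs. In the image of each crossing, keep a path between its two ends. In the image of each tree, keep a minimal tree connecting its at most three attachment nodes. This gives $\Delta$. □

### 7.6 Putting It All Together

The hardness statements of both theorems are Lemma 3. For a tame class, fix a value $t$ for which the frame condition fails. Choose $t'$ by Lemma 15 and then $b$ by Lemma 9.

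*Proof of Theorem 2.* Run the algorithms of Lemmas 6 and 7 with $n=|V(G)|$. If some system is stuck, solve the instance by brute force.

Suppose that, for some fixed $H$, this happens for arbitrarily large instances of the class. By Lemmas 9 and 15, for every $N$ the class contains $(\Delta,\Delta^N)$ for a $t$-template $\Delta\subseteq H$. There are only finitely many such templates, so one occurs for infinitely many $N$. By monotonicity it occurs for all $N$, contrary to the choice of $t$.

Brute force is thus used only when $n$ is bounded by a function of $|V(H)|$. The total running time is $f(|V(H)|)\|I\|^{O(b)}$. □

*Proof of Theorem 1.* A tame class excludes some biclique between features and negative examples, so Lemma 4 applies. For every box, run the same algorithm on the local problem of Lemma 5. Compare the best coverage found with $c$. As before, it suffices to show that for fixed $k$ stuck systems occur only for bounded $|F|$.

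Suppose otherwise. Then Lemma 9 gives arbitrarily large weak frames for a fixed template $\Gamma$. At a node $i$ their values are features from $D_i$, and at a node $ij$ they are sets of positive examples. We turn them into a spread homomorphism from $\Gamma^{N'}$ to the incidence graph, for any given $N'$, by choosing one example from each set.

By Ramsey's theorem, we may assume that the sets at each node either all have size at least $N'^2$, or all have the same smaller size. In the second case, list the elements of each set and make every list position canonical. The sets are not all equal, so some position is not constant, and we choose the elements in that position. In the first case, we choose distinct representatives after reducing every index set to size $N'$.

A feature is related only to subsets of its neighborhood, so these choices give a spread homomorphism. Lemma 15 now yields a subgraph $\Delta^N$ consisting of features and positive examples. The copies of its feature nodes lie in sets $D_i$ with distinct indices $i$. Adding the corresponding negative examples $e_i$ of the box gives the anchor frame of $\Delta$ of order $N$ as a subgraph.

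The size of $\Delta$ is bounded in terms of $k$. So one anchor $t$-template occurs for infinitely many $N$, and hence for all $N$. This contradicts the choice of $t$. □

## 8 Conclusion

We have classified the parameterized complexity of finding a short anchor with prescribed coverage on every monotone class of data. Beyond Hitting Set itself, the only source of hardness is a large wall of interacting feature choices, each forced by its own negative example. The same obstruction governs Colourful Subgraph under joint restrictions on pattern and host.

Two limitations remain. The proof gives no explicit bound on the dependence on $k$. Also, the dense classes of bounded rank-width or twin-width are not monotone, so our theorem does not subsume the algorithms for them. A classification of all hereditary classes would have to cover both kinds of tractability, and it remains open.

## References

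[Alon *et al.*, 2007] Noga Alon, Ilan Newman, Alexander Shen, Gábor Tardos, and Nikolai Vereshchagin. Partitioning multi-dimensional sets in a small number of "uniform" parts. *European Journal of Combinatorics*, 28(1), 2007.

[Bressan *et al.*, 2023] Marco Bressan, Leslie Ann Goldberg, Kitty Meeks, and Marc Roth. Counting subgraphs in somewhere dense graphs. *Proc. ITCS 2023*, 2023.

[Cygan *et al.*, 2015] Marek Cygan, Fedor V. Fomin, Łukasz Kowalik, Daniel Lokshtanov, Dániel Marx, Marcin Pilipczuk, Michał Pilipczuk, and Saket Saurabh. *Parameterized Algorithms*. Springer, 2015.

[Dreier *et al.*, 2023] Jan Dreier, Daniel Mock, and Peter Rossmanith. Evaluating restricted first-order counting properties on nowhere dense classes and beyond. *Proc. ESA 2023*, 2023.

[Dreier *et al.*, 2024] Jan Dreier, Nikolas Mählmann, and Szymon Toruńczyk. Flip-breakability: A combinatorial dichotomy for monadically dependent graph classes. *Proc. STOC 2024*, 2024.

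[Dreier *et al.*, 2026] Jan Dreier, Nikolas Mählmann, and Szymon Toruńczyk. First-order model checking on monadically dependent graph classes. arXiv:2611.08143, 2026.

[Fox and Sudakov, 2011] Jacob Fox and Benny Sudakov. Dependent random choice. *Random Structures & Algorithms*, 38, 2011.

[Grohe, 2007] Martin Grohe. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *Journal of the ACM*, 54(1), 2007.

[Grohe *et al.*, 2001] Martin Grohe, Thomas Schwentick, and Luc Segoufin. When is the evaluation of conjunctive queries tractable? *Proc. STOC 2001*, 2001.

[Grohe *et al.*, 2017] Martin Grohe, Stephan Kreutzer, and Sebastian Siebertz. Deciding first-order properties of nowhere dense graphs. *Journal of the ACM*, 64(3), 2017.

[Kawarabayashi *et al.*, 2018] Ken-ichi Kawarabayashi, Robin Thomas, and Paul Wollan. A new proof of the flat wall theorem. *Journal of Combinatorial Theory, Series B*, 129, 2018.

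[Marx, 2013] Dániel Marx. Tractable hypergraph properties for constraint satisfaction and conjunctive queries. *Journal of the ACM*, 60(6), 2013.

[Marx *et al.*, 2017] Dániel Marx, Paul Seymour, and Paul Wollan. Rooted grid minors. *Journal of Combinatorial Theory, Series B*, 122, 2017. arXiv:1307.8138.

[Ordyniak *et al.*, 2023] Sebastian Ordyniak, Giacomo Paesani, and Stefan Szeider. The parameterized complexity of finding concise local explanations. *Proc. IJCAI 2023*, 2023.

[Philip *et al.*, 2012] Geevarghese Philip, Venkatesh Raman, and Somnath Sikdar. Polynomial kernels for dominating set in graphs of bounded degeneracy and beyond. *ACM Transactions on Algorithms*, 9(1), 2012.

[Protopapas *et al.*, 2025] Evangelos Protopapas, Dimitrios M. Thilikos, and Sebastian Wiederrecht. Colorful minors. arXiv:2507.10467, 2025.

[Rado, 1954] Richard Rado. Direct decomposition of partitions. *Journal of the London Mathematical Society*, 29, 1954.

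[Ribeiro *et al.*, 2018] Marco Túlio Ribeiro, Sameer Singh, and Carlos Guestrin. Anchors: High-precision model-agnostic explanations. *Proc. AAAI 2018*, 2018.

[Robertson and Seymour, 1991] Neil Robertson and Paul D. Seymour. Graph minors. X. Obstructions to tree-decomposition. *Journal of Combinatorial Theory, Series B*, 52, 1991.

[Robertson and Seymour, 1995] Neil Robertson and Paul D. Seymour. Graph minors. XIII. The disjoint paths problem. *Journal of Combinatorial Theory, Series B*, 63, 1995.

[Robertson and Seymour, 2012] Neil Robertson and Paul D. Seymour. Graph minors. XXII. Irrelevant vertices in linkage problems. *Journal of Combinatorial Theory, Series B*, 102, 2012.

[Thilikos and Wiederrecht, 2023] Dimitrios M. Thilikos and Sebastian Wiederrecht. The graph minor structure theorem through bidimensionality. arXiv:2306.01724, 2023.
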